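# The Size of the Auxiliary Variable in the Common Information of $N$ Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be the product of the alphabet sizes of $N$ random variables. Liu, Xu and Chen bound the size of the auxiliary variable by $K$ for Wyner's common information, and by $K+2$ for the Gray–Wyner region with $N$ decoders. We show that the first bound cannot be lowered in general and that the second is false for every $N\ge5$. For each $N\ge3$, some ternary source needs at least $K-1$ values to attain its common information. For all sufficiently large $N$, an open set of ternary sources needs exactly $K$. For each $N\ge3$, the Gray–Wyner region of some ternary source needs at least $K+N-2$ values, while $K+N$ always suffice. The worst case for the common information is also $(1-o(1))K$ for any fixed alphabet as $N\to\infty$, and for two variables as their common alphabet grows.

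## I. Introduction

Let $X=(X_1,\dots,X_N)$ have distribution $P$ on a finite set $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_N$, and put $K=|\mathcal X|$. Liu, Xu and Chen [1] extended two single-letter formulas from pairs to such tuples. Each comes with a bound on an auxiliary alphabet, which makes its evaluation a finite-dimensional problem.

**Wyner's [2] common information**

Call $W$ *admissible* if $X_1,\dots,X_N$ are independent given $W$. The common information is
$$C(P)=\min_{W\text{ admissible}}I(X;W).\tag{1}$$
By [1, Lemma 3], the minimum is attained with $|\mathcal W|\le K$. Admissibility alone needs fewer values, since $W=(X_1,\dots,X_{N-1})$ is admissible.

**The Gray–Wyner [3] region**

This is the set of rate tuples that satisfy, for some $W$,
$$R_0\ge I(X;W),\qquad R_i\ge H(X_i|W),\quad i=1,\dots,N.\tag{2}$$
For $N=2$ one may take $|\mathcal W|\le K+2$. Theorem 4 of [1] asserts the same bound for every $N$, with the details omitted. The longer version [4] states the region without a cardinality bound.

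Witsenhausen [5] treated (1) by convex geometry, and Braun, Jain, Lee and Pokutta [6] developed his dual description, which is our starting point. Bruno and Vaccaro [7] proved that computing (1) is NP-hard. The closest result on tightness that we know concerns the information bottleneck. Benger, Asoodeh and Chen [8] used symmetric sources to show that its cardinality bound is attained, and Tang and Chen [9] showed that the bound can be lowered for binary sources. For nonconstant variables, we know of no earlier family that needs $K$ values in (1), or even $(1-o(1))K$.

We construct sources that need all $K$ values. The same construction shows that the additive term in the Gray–Wyner bound must grow like $N$. The coding theorems of [1] are unaffected once $K+2$ is replaced by $K+N$.

Section II states the results. Section III gives the method and three examples, and Section IV lists what remains open. The main example is analyzed in the Appendix.

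## II. Problem Statement and Main Results

Logarithms are natural, and auxiliary variables take finitely many values.

**Definition 1.** $m_C(P)$ is the least number of values of a $W$ that attains (1).

**Definition 2.** $m_R(P)$ is the least $m$ such that every tuple in the Gray–Wyner region of $P$ satisfies (2) for some $W$ with at most $m$ values.

Write $m_C(N,k)$ and $m_R(N,k)$ for the maxima over all sources of $N$ variables with $k$ letters each. Thus $m_C(N,k)\le k^N$.

**Theorem 1.**

1. For every $N\ge3$, $m_C(N,3)\ge3^N-1$.
2. There is an $N_0$ such that, whenever $N\ge N_0$ and $k$ is a power of $3$,
$$m_C(N,k)=k^N.$$
In this case $m_C(P)=k^N$ on a nonempty open subset of the probability simplex.

**Theorem 2.** Every source satisfies $m_R(P)\le K+N$. For every $N\ge3$,
$$m_R(N,3)\ge3^N+N-2,$$
and $m_R(N,3)\ge3^N+N-1$ for $N\ge N_0$. In particular, the bound $K+2$ fails for every $N\ge5$.

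The upper bound in Theorem 2 is the standard support argument. For other alphabets we obtain the leading term of $m_C$.

**Theorem 3.**

1. For all $N,k\ge3$, $m_C(N,k)\ge k^N-(k-1)^N$.
2. As $N\to\infty$, $m_C(N,2)\ge2^N-O(1.89^N)$.
3. As $k\to\infty$, $m_C(2,k)\ge(1-O(1/\log k))k^2$.

Parts 2 and 3 of Theorem 3 are proved in Section III, and the remaining statements in the Appendix.

## III. Examples and Discussions

Take a function $\Lambda:\mathcal X\to[-\infty,\infty)$, not identically $-\infty$. For product distributions $Q=Q_1\otimes\cdots\otimes Q_N$, define
$$F(Q)=H(Q)+\mathbb E_Q\Lambda.$$
Let $F^*$ be the maximum of $F$ and $\mathcal M$ the set of maximizers. Put
$$\rho=\dim\operatorname{span}\mathcal M,\qquad
\rho'=\dim\operatorname{span}\{(Q,H(Q_1),\dots,H(Q_N)):Q\in\mathcal M\}.$$
We call the vectors in the second span *extended vectors*. The next lemma combines the duality of [5], [6] with a dimension count.

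**Lemma 1.** If $\mathcal M$ is finite, some source has $m_C(P)\ge\rho$ and $m_R(P)\ge\rho'$. If also $\rho=K$, then $m_C(P)=K$ on a nonempty open set of sources.

*Proof.* Let $P=\sum_{Q\in\mathcal M}\alpha_QQ$ be a mixture. Every admissible $W$ satisfies
$$H(X|W)+\mathbb E_P\Lambda=\sum_wP(w)F(P_{X|w})\le F^*,$$
and the given mixture attains equality. Hence an admissible $W$ is optimal exactly when all its conditional distributions lie in $\mathcal M$.

Choose $\alpha$ so that $P$ avoids the finitely many subspaces spanned by fewer than $\rho$ elements of $\mathcal M$. Then $m_C(P)\ge\rho$. If $\rho=K$, the convex hull of $\mathcal M$ has nonempty interior in the simplex, and these choices include an open set of sources.

Put $R_i=\sum_Q\alpha_QH(Q_i)$ and $R_0=H(P)-\sum_{i\ge1}R_i=C(P)$. The mixture achieves this tuple. For any $W$ satisfying (2),
$$H(P)=\sum_{i=0}^NR_i\ge I(X;W)+\sum_{i=1}^NH(X_i|W)\ge H(P).$$
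So $W$ is admissible and optimal, and $H(X_i|W)=R_i$. Thus $(P,R_1,\dots,R_N)$ is a combination of at most $|\mathcal W|$ extended vectors. Excluding finitely many more proper affine subspaces of $\alpha$ forces $|\mathcal W|\ge\rho'$. $\square$

**Binary variables (Theorem 3, part 2)**

Let $d=\lfloor N/3\rfloor$, and let $B\subseteq\{0,1\}^N$ consist of the words of weight between $d$ and $2d$. Set $\Lambda=0$ on $B$ and $\Lambda=-\infty$ elsewhere. A subcube contained in $B$ has dimension at most $d$. Hence $\mathcal M$ consists of the uniform distributions on the $d$-dimensional subcubes of $B$.

Suppose $f:B\to\mathbb R$ is orthogonal to $\mathcal M$, and put $g(x)=(-1)^{\sum_i x_i}f(x)$. All mixed differences of $g$ of order $d$ vanish on subcubes of $B$.

Suppose the differences of order $j$ vanish, where $1\le j\le d$, and let $A$ be a set of $j-1$ coordinates. The difference of $g$ in the directions $A$ is a function of the other coordinates, defined at weights $d,\dots,2d-j+1$. These layers form a connected graph and the function agrees at adjacent points, so it is a constant $c_A$. Subtracting $\sum_Ac_A\prod_{i\in A}x_i$ makes all differences of order $j-1$ vanish.

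By descending induction, $g$ agrees on $B$ with a multilinear polynomial of degree less than $d$. Therefore
$$\rho\ge|B|-\sum_{j<d}\binom Nj=2^N-O\big((3/2^{2/3})^N\big),$$
by the entropy bound on binomial tails. Since $3/2^{2/3}<1.89$, Lemma 1 gives the claim. $\square$

**Two variables (Theorem 3, part 3)**

Let $L$ be the largest integer with $200^LL^2\le k$. Put $n=L^2$ and $m=\lfloor k/(n2^L)\rfloor$. Then $L=\Theta(\log k)$ and $100^L\le m\le800\cdot100^L$.

Form two independent lists $\mathcal I,\mathcal J$ of words in $\mathbb Z_n^L$. Each consists of $m$ independent uniform words and all their shifts by constant words. A letter of $X_1$ is a word of $\mathcal I$ with a sign attached to each position. It is thus an element of $\Sigma^L$, where $\Sigma=\mathbb Z_n\times\{\pm1\}$. Letters of $X_2$ come from $\mathcal J$ in the same way. Each alphabet has $k'=mn2^L=(1-O(100^{-L}))k$ letters, and the unused letters receive probability zero.

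For large $L$ we can fix lists with two properties.

* (a) Any two of the $2mn$ words agree in fewer than $L/6$ positions.
* (b) For all $A_1,\dots,A_L\subseteq\Sigma$, the fraction of either alphabet in $\prod_tA_t$ is within $9^{-L}$ of $\prod_t(|A_t|/2n)$.

Indeed, (a) fails for a given pair with probability at most $2^Ln^{-L/6}$, and there are $e^{O(L)}$ pairs. By Hoeffding's inequality, (b) fails for a given alphabet and given sets with probability at most $2\exp(-2m81^{-L})$. There are $2^{2nL}$ choices of sets.

Set $\Lambda(x,y)=-\infty$ if some position carries the same element of $\mathbb Z_n$ with opposite signs. Otherwise set $\Lambda=\theta M$, where $M$ counts the positions with $x_t=y_t$ and $\theta=1/(2L^2n)$.

Suppose $F(Q)>-\infty$. Let $A_t$ be the support of position $t$ under $Q_1$, and let $B_t$ be the complement of its sign reversal. Then $Q$ is supported on the rectangle $\mathcal R$ of letter pairs in $\prod A_t\times\prod B_t$. We have $|A_t|+|B_t|=2n$ and $n_t:=|A_t\cap B_t|\le n$.

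Apply (b) to these sets, and also with one $A_t$ and $B_t$ replaced by a common singleton. This gives
$$\frac{|\mathcal R|}{k'^2}\le4^{-L}+O(9^{-L}),\qquad
\frac1{k'^2}\sum_{\mathcal R}M\le4^{-L}\sum_t\frac{n_t}{n^2}+O(Ln9^{-L}).$$
Now $F(Q)\le\log\sum_{\mathcal R}e^{\theta M}$ and $e^{\theta M}\le1+\theta(1+\theta L)M$. If some $n_t<n$, it follows that
$$F(Q)\le2\log(mn)+\frac{\theta L}n-\frac{\theta}{2n^2}+O\big(Ln(4/9)^L\big)<2\log(mn)+\frac{\theta L}n$$
for large $L$.

If every $n_t=n$, all signs are prescribed by one assignment $\sigma:\{1,\dots,L\}\times\mathbb Z_n\to\{\pm1\}$. Then $Q_1,Q_2$ are distributions on $\mathcal I,\mathcal J$. Let $D_1,D_2$ be their divergences from uniform, and let $p_t,q_t$ be their marginals at position $t$. Both lists have uniform marginals, so Pinsker's inequality gives
$$\langle p_t,q_t\rangle-\tfrac1n=\langle p_t-\tfrac1n,\,q_t-\tfrac1n\rangle\le2\sqrt{D_1D_2}\le D_1+D_2.$$
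Hence
$$F(Q)\le2\log(mn)+\frac{\theta L}n-(1-\theta L)(D_1+D_2),$$
with equality when $D_1=D_2=0$. So $\mathcal M$ contains exactly one distribution $Q_\sigma$ for each $\sigma$, namely the uniform one.

The number $\rho$ is also the dimension of the span of the functions $\sigma\mapsto Q_\sigma(x,y)$. Identify each word with its graph in $\{1,\dots,L\}\times\mathbb Z_n$. At least a fraction $1-L/n$ of the pairs $(I,J)\in\mathcal I\times\mathcal J$ are disjoint. For such a pair, the span contains every character $\prod_{e\in G}\sigma(e)$ with $G\subseteq I\cup J$.

Keep the $(1-e^{-\Omega(L)})4^L$ sets $G$ that have at least $L/3$ points in each of $I$ and $J$. By (a), such a set determines $(I,J)$. Distinct characters are linearly independent, so $\rho\ge(1-O(1/L))k'^2$. Lemma 1 completes the proof. $\square$

**Modular sums**

Both preceding examples have zeros, and a source that needs all $K$ values must have full support. Our main example has a finite $\Lambda$. Let $N,k\ge3$, $\mathcal X_i=\mathbb Z_k$ and $S=\sum_iX_i$. Take $\Lambda=\lambda(S)$, where
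$$\lambda(0)=0,\qquad\lambda(1)=-\gamma,\qquad\lambda(s)=-\beta\quad(s\ne0,1).\tag{3}$$
The set $\mathcal M$ is invariant under permutations of the variables and under the $k^{N-1}$ translations with zero sum.

For large $\beta$ and $\gamma$ near $\log\beta$, the maximizers lie close to point masses. Their fluctuations are described by the mean-field Potts gas with $N$ species. For $N\ge3$, that gas has a first-order transition at which one symmetric phase coexists with $N$ asymmetric ones [10], [11, Theorem 2.3].

The Appendix proves an exact version of this coexistence for (3), uniformly in $N$. For $k=3$, the resulting maximizers span at least $3^N-1$ dimensions. For large $N$, lowering $\beta$ produces a third kind of maximizer, which supplies the last dimension.

## IV. Conclusions

The bound $K$ for the common information is attained. For ternary sources and $N\ge3$, the worst case for the Gray–Wyner region lies between $K+N-2$ and $K+N$. These results concern exact attainment, and we do not quantify the loss from a smaller auxiliary alphabet.

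We have not computed $N_0$. We also leave open whether $m_C=K$ occurs for binary variables or for a pair of nonconstant variables, whether $m_R=K+N$ occurs for $N\ge2$, and whether $K+2$ suffices for $N=3,4$.

## Appendix

### A. The maximizers are finite in number

We use Ax's theorem [12] in the following form. If $f_1,\dots,f_r\in\tau\mathbb C[[\tau]]$, with $r\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb C$. The same theorem has been used to exclude curves of critical points of Gaussian mixtures [13], [14], an argument that [13] credits to Wang.

**Lemma 2.** If $\Lambda$ is finite everywhere, then $\mathcal M$ is finite.

*Proof.* With the other factors fixed, $F$ is $H(Q_i)$ plus an affine function of $Q_i$. So a maximizer has full support and, for a fixed letter $0$,
$$t_{i,s}:=\log\frac{Q_i(s)}{Q_i(0)}=\mathbb E_Q[\Lambda|X_i=s]-\mathbb E_Q[\Lambda|X_i=0].\tag{4}$$
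The right side is a rational function of the numbers $e^{t_{j,s}}$. It is regular and bounded at real $t$.

Infinitely many real solutions would accumulate at some $t^0$. The complex analytic solution set would then contain a nonconstant holomorphic germ $t(\tau)$ with $t(0)=t^0$. Let $f_1,\dots,f_r$ be a $\mathbb Z$-basis of the additive group generated by the coordinates of $t(\tau)-t^0$.

Every $e^{t_{i,s}}$ lies in $\mathbb C(e^{f_1},\dots,e^{f_r})$. By (4), so does every $t_{i,s}$, and hence every $f_j$. This field has transcendence degree at most $r$, contradicting Ax's theorem. $\square$

### B. The shape of the maximizers

From now on $\Lambda$ is given by (3). Put $\zeta=\beta e^{-\gamma}$ and assume
$$3\le N\le\beta,\qquad10^{-3}\le\zeta\le(\log\beta)^3.\tag{5}$$
All asymptotic notation refers to $\beta\to\infty$ with $k$ fixed, and is **uniform in $N$ and $\zeta$** subject to (5). The symbol $\tilde O$ hides a fixed power of $\log\beta$. Each occurrence of $\varepsilon$ denotes a quantity that is $\tilde O(1/\beta)$. The elementary symmetric polynomials of degrees one and two are $e_1,e_2$.

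Let $\nu(Q)=Q(S\notin\{0,1\})$. Call $Q$ *ordered* if $\nu(Q)\le1/100$.

**Lemma 3.** There are $\kappa>0$ and $\beta_0$, depending only on $k$, such that the following holds under (5) for $\beta\ge\beta_0$. Every ordered maximizer has a zero-sum translate $Q$ with the properties below, where $u_i=\beta Q_i(1)/Q_i(0)$ and $U=\sum_iu_i$.

1. $Q_i(s)/Q_i(0)\le e^{-\beta/2}$ for $s\ne0,1$. Also $\nu(Q)=o(1)$, $H(Q)=O(1)$, $U=\tilde O(1)$, and
$$\log u_i=\log\zeta-(U-u_i)+\varepsilon.\tag{6}$$
2. Either all factors are equal, with $u_i\le1-\kappa$, or $N-1$ factors are equal, with $u_i\le1-\kappa$, and the remaining factor has $u_j\ge1$. We call these two kinds *symmetric* and *pointed*.
3. If $\zeta\le1/4$, then $Q$ is symmetric. If $\zeta\ge10^{-3}(\log\beta)^3$, then $Q$ is pointed.

*Proof.*

*Step 1: $Q$ is close to a point mass.* Put $v_i=1-\max_sQ_i(s)$ and $V=\sum_iv_i$, and suppose $v_1$ is largest. Write $Q_i$ as a mixture that gives weight $v_i/k$ to the uniform distribution on its two most probable letters. Let $Z$ count the coordinates drawn from these uniform components.

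When $Z\ge2$, condition on everything except the values of two such coordinates. Then $S$ is uniform on a list $s,\ s+d,\ s+d',\ s+d+d'$ with $d,d'\ne0$. Since $k\ge3$, this list is not contained in $\{0,1\}$. Thus
$$\Pr(Z\ge2)\le4\nu\le1/25.$$
Chebyshev's inequality gives $V/k=\mathbb EZ<4$. Therefore $\Pr(Z=2)\ge e^{-8}e_2(v)/k^2$, and
$$(V-v_1)^2\le V^2-\sum_iv_i^2=2e_2(v)=O(\nu).\tag{7}$$

By Fano's inequality and concavity, any set of coordinates whose $v_i$ sum to $V'$ has entropy at most $V'\log(ekN/V')$. Also $F^*\ge0$, by comparison with the point mass at zero. Hence
$$\beta\nu+\gamma Q(S=1)\le H(Q)=O(\log\beta).\tag{8}$$
So $\nu=\tilde O(1/\beta)$, and (7) gives $V-v_1=\tilde O(\beta^{-1/2})$. The entropy bound then improves to $H(Q)\le\log k+o(1)$.

Since $\gamma\to\infty$, the first inequality in (8) now gives $Q(S=0)\to1$. As $Q(S=0)\le1-v_1$, we obtain $V\to0$. The most probable letters therefore sum to zero, and we translate them all to zero.

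*Step 2: proof of part 1.* For $s\ne0,1$, the right side of (4) is at most $-\beta(1-V)+\beta V\le-\beta/2$. For $s=1$, let $\pi$ be the law of $S-X_i$. Then (4) reads
$$\log u_i=\log\zeta+\gamma(1-\pi(0))-(\beta-\gamma)\pi(1)+\beta\pi(-1).$$
Note that $U/\beta\le V/(1-V)=o(1)$, and put $Y=(U-u_i)/\beta$. Up to errors $O(\beta e^{-\beta/2})$,
$$1-\pi(0)=O(Y),\qquad\pi(1)=Y+O(Y^2),\qquad\pi(-1)=O(Y^2).$$
Consequently
$$\log u_i=\log\zeta-(U-u_i)\Big(1+O\Big(\frac{\gamma+U}\beta\Big)\Big)+O(\beta^2e^{-\beta/2}).\tag{9}$$
In particular $u_i\le2\zeta e^{-(U-u_i)/2}\le2\zeta$. Summing gives $U\le2N\zeta e^{\zeta-U/2}$, so $U=\tilde O(1)$. Substitution into (9) proves (6).

*Step 3: the value of $F$.* Consider any product distribution with $U=\tilde O(1)$ and $Q_i(s)\le e^{-\beta/2}$ for $s\ne0,1$. Expanding around the point mass gives
$$\beta H(Q)=\sum_iu_i\Big(1+\log\frac\beta{u_i}\Big)+\varepsilon,\qquad
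\beta Q(S=1)=U+\varepsilon,\qquad\beta^2\nu=e_2(u)+\varepsilon.$$
Thus
$$\beta F(Q)=\sum_iu_i\Big(1+\log\frac\zeta{u_i}\Big)-e_2(u)+\varepsilon.\tag{10}$$
Apart from a function of $U$, the main term is $\sum_i\phi(u_i)$, where $\phi(t)=t^2/2-t\log t$. So at a maximizer, no redistribution of the $u_i$ with the same total can increase $\sum_i\phi(u_i)$ by more than $o(1)$.

*Step 4: comparing two factors.* We claim that either $Q_i=Q_j$ exactly, or
$$u_i\ne u_j\quad\text{and}\quad\frac{u_i-u_j}{\log u_i-\log u_j}=1+\varepsilon.\tag{11}$$
Put $y_i(s)=Q_i(s)/Q_i(0)$, $S'=S-X_i-X_j$, and
$$D(s,t)=\mathbb E[\lambda(S'+s+t)-\lambda(S'+s)-\lambda(S'+t)+\lambda(S')].$$
Then $|D|\le2\beta$ and $D(1,1)=-\beta+\tilde O(1)$. Subtracting the equations (4) for $i$ and $j$ gives
$$\log\frac{y_i(s)}{y_j(s)}=-\sum_{t\ne0}D(s,t)\big(Q_i(t)-Q_j(t)\big).\tag{12}$$

Let $d=\sum_{t\ne0}|y_i(t)-y_j(t)|$. For $t\ne0$,
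$$Q_i(t)-Q_j(t)=y_i(t)-y_j(t)+\tilde O(d/\beta).$$
For $s\ne0,1$, part 1 and (12) give $|y_i(s)-y_j(s)|=O(\beta e^{-\beta/2}d)$. Hence $d=(1+o(1))|u_i-u_j|/\beta$, and $u_i=u_j$ implies $Q_i=Q_j$. For $s=1$, (12) becomes $\log(u_i/u_j)=u_i-u_j+\tilde O(d)$, which proves the claim.

*Step 5: proof of part 2.* The quotient in (11) is the logarithmic mean. It is continuous, strictly increasing in each argument, and lies between the minimum and the arithmetic mean.

Order the coordinates so that $u_1\ge u_2\ge\cdots$. We first show that $u_2\le1-\kappa$ for suitable $\kappa$ and $\beta_0$. Otherwise there is a sequence of instances with $\beta\to\infty$ along which $u_2$ has a limit in $[1,\infty]$.

If the limit exceeds $1$, then (11) forces $u_1=u_2$ eventually. Since $\phi''(t)=1-1/t$, moving a small fixed amount from $u_2$ to $u_1$ increases $\sum\phi(u_i)$ by at least a positive constant. This contradicts Step 3.

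If the limit is $1$, Step 4 gives $u_1,u_3\to1$. Replace $(u_1,u_2,u_3)$ by $(u_1+u_2+u_3-1,\frac12,\frac12)$. The gain tends to
$$\phi(2)+2\phi(\tfrac12)-3\phi(1)=\tfrac34-\log2>0,$$
again a contradiction.

So $u_2\le1-\kappa$, and Step 4 gives $Q_2=\cdots=Q_N$. If $Q_1\ne Q_2$, then (11) gives $u_1\ge1+\kappa-o(1)\ge1$.

*Step 6: proof of part 3.* If $\zeta\le1/4$, then every $u_i\le2\zeta<1$, so $Q$ is symmetric.

For a symmetric maximizer, (6) gives $Ue^{2U/3}\le2N\zeta$, so $U=O(\log\beta)$. By (6) and (10),
$$\beta F(Q)=U+e_2(u)+\varepsilon=O(\log^2\beta).$$
The competitor $u=(\zeta,0,\dots,0)$ has $\beta F=\zeta+\varepsilon$. This is larger when $\zeta\ge10^{-3}(\log\beta)^3$. $\square$

### C. Coexistence

**Lemma 4.**

1. Fix $N,k\ge3$. For every sufficiently large $\beta$, some $\zeta$ satisfying (5) gives both symmetric and pointed maximizers.
2. Let $k=3$ and let $N$ be sufficiently large. Some $\beta,\zeta$ satisfying (5) give symmetric maximizers, pointed maximizers, and a maximizer that is not ordered.

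*Proof.* Every maximizer satisfies
$$\beta\nu\le H(Q)\le N\log k.\tag{13}$$
So in part 1, all maximizers are ordered for large $\beta$. Let $\zeta$ range over $[1/4,(\log\beta)^3]$. Limits of maximizers are maximizers, and each of the two kinds is defined by closed conditions. Hence the set of $\zeta$ at which a given kind occurs is closed. By Lemma 3 these two sets are nonempty and cover the interval, so they intersect.

For part 2, put $h=200Ne^{-\gamma}$ and consider the rectangle
$$1/4\le h\le(\log N)^3,\qquad N\le\beta\le200N.$$
Here $h/200\le\zeta\le h$, so (5) holds. Let $G_0$ and $G_1$ be the maxima of $F$ subject to $\nu\le1/100$ and $\nu\ge1/100$, respectively. Both are continuous in $(h,\beta)$. By Lemma 3, no global maximizer has $\nu=1/100$.

At $\beta=N$, the uniform distribution has $F=N\log3-(N+\gamma)/3$, whereas an ordered maximizer would have $F=O(1)$. So $G_0<G_1$ there. At $\beta=200N$, (13) gives $G_0>G_1$. For each $h$, some $\beta(h)$ therefore satisfies $G_0=G_1$.

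This value is unique. Indeed, let $Q,Q'$ be maximizers at $\beta<\beta'$, with the same $\gamma$. Adding their optimality inequalities gives $\nu(Q')\le\nu(Q)$. If both parameters satisfied $G_0=G_1$, we could choose $Q$ ordered and $Q'$ not ordered, a contradiction.

The function $\beta(h)$ has a closed graph in a compact rectangle, so it is continuous. Along this curve there are always both ordered and non-ordered maximizers. By Lemma 3, the ordered ones are symmetric at $h=1/4$ and pointed at $h=(\log N)^3$. The argument of part 1 now applies along the curve. $\square$

### D. The span of the maximizers

**Lemma 5.** Assume (5), with $\beta$ sufficiently large in terms of $k$. Suppose that symmetric and pointed maximizers both exist.

1. $\rho\ge k^N-(k-1)^N$ and $\rho'\ge\rho+N-1$.
2. If $k=3$, then $\rho\ge3^N-1$. If in addition some maximizer is not ordered, then $\rho=3^N$.

*Proof.* For a vector $z=(z_1,\dots,z_N)$ of $k$th roots of unity and a function $f$ on $\mathcal X$, put
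$$f^z(T)=\sum_xf(x)\prod_i(z_iT)^{x_i}\ \in\ \mathbb C[T]/(T^k-1).$$
Group the vectors $z$ into $k^{N-1}$ classes under multiplication by a common root of unity, and choose one representative of each. The map $f\mapsto(f^z)_z$ is a linear bijection, because evaluation at the roots of unity gives the full Fourier transform of $f$.

A zero-sum translation $t$ multiplies $f^z$ by $\prod_iz_i^{t_i}$. Different classes give different characters of the group of these translations. Since $\mathcal M$ is invariant, its complex span is the direct sum of its projections onto the classes. Thus
$$\rho=\sum_{\text{classes}}\rho_z,\qquad\rho_z=\dim\operatorname{span}\{Q^z:Q\in\mathcal M\}.\tag{14}$$

Fix a symmetric maximizer, with $u_i=a$. Fix a pointed maximizer, with common factor $p$ and exceptional factor $p'$, whose $u$-values are $b$ and $b+c$. Then $c\ge\kappa$. By permutation invariance, the exceptional factor can occupy any position $j$.

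*Proof of part 1.* Write $p(T)=\sum_sp(s)T^s$, and similarly $p'(T)$. The first polynomial is invertible modulo $T^k-1$, since the letter $0$ has probability above $1/2$. With $r(T)=p'(T)/p(T)$, the pointed maximizer has
$$Q^z(T)=r(z_jT)\prod_ip(z_iT).$$
Put $y=b/\beta$. Up to a scalar factor $1+o(1)$ and errors $O(e^{-\beta/2})$ in the coefficients,
$$r(T)=1+\frac c\beta\,\frac T{1+yT}
=1+\frac{c}{\beta(1-(-y)^k)}\sum_{s=1}^k(-y)^{s-1}T^s.$$
By (6), $|\log y|=\tilde O(1)$. So every coefficient is much larger in modulus than the error, and all $k$ coefficients of $r$ are nonzero.

By the Vandermonde determinant, the polynomials $r(z_jT)$ for distinct $z_j$ are independent. Hence $\rho_z$ is at least the number of distinct entries of $z$. A given root occurs in $k^N-(k-1)^N$ vectors $z$, and each class has $k$ members. So (14) gives the bound on $\rho$.

Next average the extended vector of the pointed maximizer over the zero-sum translations. Its first component depends only on the law of $S$, and so not on $j$. Its entropy coordinates equal $H(p)$, except for $H(p')$ at position $j$. We have $H(p')>H(p)$, because $p,p'$ are exponentially close to Bernoulli laws whose small parameters differ by at least $\kappa/(2\beta)$. Differences of these averages give $N-1$ independent vectors with first component zero. Thus $\rho'\ge\rho+N-1$.

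*Proof of part 2.* Let $k=3$. Classes with three distinct entries already have $\rho_z=3$. For the remaining classes, put $\delta=a-b$ and $\ell=\log(a/b)$. Equation (6) gives
$$\ell+(N-1)\delta=c+\varepsilon,\qquad\log(1+c/b)=c+\varepsilon.\tag{15}$$
The numbers $\ell,\delta$ have the same sign, so both are positive. Moreover
$$N\delta\ge\kappa_1\tag{16}$$
for a constant $\kappa_1>0$. This is clear if $(N-1)\delta\ge\kappa/3$. Otherwise $\ell\ge\kappa/3$ and $N\delta=Na(1-e^{-\ell})$. Here $Na$ is bounded below, because (6) gives $Na\,e^{Na}\ge\zeta/2$.

Put $D=c-N\delta=\ell-\delta+\varepsilon$. Since $\ell\ge\delta/a$, $a\le1-\kappa$ and $Na=\tilde O(1)$,
$$D\ge\kappa\frac{N\delta}{Na}-|\varepsilon|\ge(\log\beta)^{-O(1)}.\tag{17}$$
The function $\psi(t)=t/(e^t-1)$ is $\frac12$-Lipschitz on $(0,\infty)$. We have $b\ell=\delta\psi(\ell)$, and (15) gives $b=\psi(c)+\varepsilon$. Therefore
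$$bD=\delta\big(\psi(\ell)-\psi(c)\big)+\varepsilon\le\tfrac12(N-1)\delta^2+|\varepsilon|.\tag{18}$$

Multiply the coefficients of $1,T,T^2$ in $Q^z$ by $1,\beta,\beta^2$, respectively. For the maximizers of Lemma 3, the resulting row is
$$\big(1,\ e_1(u_1z_1,\dots,u_Nz_N),\ e_2(u_1z_1,\dots,u_Nz_N)\big),$$
with an error $\varepsilon$ in each entry. All entries are $\tilde O(1)$, so these errors change a determinant by $\varepsilon$.

*Classes with two distinct entries.* Choose the representative whose entries are the primitive cube roots $\omega$ and $\bar\omega$. Write $E=\sum_iz_i=-N/2+\eta\sqrt{-1}$ with $\eta$ real. Then
$$2e_2(z)=E^2-\bar E=\frac{N^2}4+\frac N2-\eta^2-(N-1)\eta\sqrt{-1}.\tag{19}$$
Take the symmetric maximizer and pointed maximizers with $z_j=\omega$ and $z_j=\bar\omega$. Subtracting rows and using $E+\bar E=-N$ gives
$$\det\begin{pmatrix}
1&aE&a^2e_2(z)\\
1&bE+c\omega&b^2e_2(z)+bc\,\omega(E-\omega)\\
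1&bE+c\bar\omega&b^2e_2(z)+bc\,\bar\omega(E-\bar\omega)
\end{pmatrix}=c(\bar\omega-\omega)\Delta,$$
where $\Delta=\delta^2e_2(z)-bD$.

If $|\eta|\le N/4$, then (18) and (19) give
$$\operatorname{Re}\Delta\ge\frac{\delta^2}2\Big(\frac{3N^2}{16}-\frac N2+1\Big)-|\varepsilon|\ge\frac{(N\delta)^2}{16}-|\varepsilon|.$$
If $|\eta|>N/4$, then
$$|\operatorname{Im}\Delta|\ge\frac{\delta^2N(N-1)}8\ge\frac{(N\delta)^2}{12}.$$
By (16) and $c\ge\kappa$, the determinant is bounded away from zero in both cases. Hence $\rho_z=3$.

*The constant class.* Take $z=(1,\dots,1)$. The first two entries of the symmetric and pointed rows have determinant $D+\varepsilon$, which is nonzero by (17). So $\rho_z\ge2$, and (14) gives $\rho\ge3^N-1$.

Suppose another maximizer has $\nu>1/100$. Its row, divided by $\beta^2$, is $(0,0,\nu)+O(1/\beta)$. The three rows then have determinant $\nu D+\varepsilon\ne0$. Every class has rank three, and $\rho=3^N$. $\square$

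### E. Proof of Theorem 1 and of Theorem 3, part 1

By Lemma 2, Lemma 1 applies to (3). With the parameters of Lemma 4, part 1, Lemma 5 gives part 1 of both theorems.

With the parameters of Lemma 4, part 2, we have $\beta\ge N$. So Lemma 5 applies once $N$ exceeds an absolute constant $N_0$, and it gives $\rho=3^N$. This proves Theorem 1, part 2, for $k=3$.

For $k=3^n$, regard each letter as $n$ ternary digits. Let $\Lambda$ be the sum of $n$ copies of the ternary function, one for each digit position. By subadditivity of entropy, $F$ is at most the sum of the $n$ ternary objectives, with equality exactly when the digits are independent. So the maximizers are the $n$-fold tensor products of ternary maximizers. They span $(3^N)^n=k^N$ dimensions, and Lemma 1 applies. $\square$

### F. Proof of Theorem 2

The lower bounds follow from Lemma 1 and the inequality $\rho'\ge\rho+N-1$, for the two choices of parameters in Lemma 4.

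For the upper bound, map each distribution $Q$ on $\mathcal X$, product or not, to $K-1$ of its probabilities, its entropy, and its $N$ marginal entropies. The image is a connected compact subset of $\mathbb R^{K+N}$. By the Fenchel–Eggleston theorem [15, Appendix A], every point of its convex hull is a convex combination of at most $K+N$ of its points. Applying this to the conditional distributions of $X$ given $W$ yields an auxiliary variable with at most $K+N$ values. It preserves $P$, $I(X;W)$ and every $H(X_i|W)$. $\square$
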